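\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\nand}{NAND}

\title{Energy-Reliability Limits in Nanoscale Read-Once Formulas: A Short Coupling Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nanoscale logic gate fails more often when it is given less energy. Chatterjee and Varshney turned this device-level tradeoff into a superlinear lower bound on the energy of a reliable boolean formula whose gates share one operating point. Their proof rests on Fano's inequality, a sharp strong data processing inequality, and extremal properties of trees. We prove their theorem, with a better constant, by running the formula on two neighboring inputs with the same faults and applying a union bound. We take each input to enter the formula once and the failure probability to be at most $1/2$. These conventions are tacit in the original argument, and we show that the bound is false if either is dropped.
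\end{abstract}

\section{Introduction}
\label{sec:intro}
Low-power hardware saves energy by operating devices so close to their physical limits that they sometimes err. Von Neumann showed that reliable circuits can be assembled from such components \cite{VonNeumann1956}. When the error rate of a gate is itself set by the energy supplied, one also wants to know the least energy that the whole circuit must use.

Chatterjee and Varshney addressed this question for tree-structured circuits, or formulas. Suppose each gate has at most $k$ inputs, consumes the same energy $e$, and fails with probability $\epsilon=\chi(e)$. Their main theorem \cite[Theorem~1]{ChatterjeeV2020} says that computing a function of $n$ inputs with error probability at most $\delta<\frac12$ takes total energy
\begin{equation}
E\ge \frac nk\,\chi^{-1}\!\left(\frac{\ln k}{4\ln n}\ln\frac1{1-h(\delta)}\right), \label{eq:CV}
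\end{equation}
where $h$ is the binary entropy in bits. Here each input enters the formula once and $\epsilon\le\frac12$ (see Sec.~\ref{sec:model}). In particular, the energy per input bit grows without bound.

\subsection{Contributions}
We give a short, self-contained proof of \eqref{eq:CV} that also improves its constant (Sec.~\ref{sec:uniform}). Some input lies at least $\ln n/\ln k$ gates from the output, and each of these gates ignores its inputs with probability $2\epsilon$. Reliability requires that, with probability at least $1-2\delta$, none of them does so. Solving for $\epsilon$ gives the theorem.

By comparison, the proof in \cite{ChatterjeeV2020} bounds a mutual information from below by Fano's inequality. It bounds the same quantity from above by an induction that uses the strong data processing inequality of Evans and Schulman \cite{EvansS1999}, and then optimizes over circuits using three lemmas on trees. We use none of these results. Entropy appears only when we compare our constant with theirs.

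\subsection{Related Work}
Our ingredients are classical. Bounds in which a signal decays by $1-2\epsilon$ at each gate go back to Pippenger \cite{Pippenger1988} and Feder \cite{Feder1989}, and viewing a noisy gate as one that occasionally emits a random bit is a standard device. Polyanskiy and Wu use coupling to bound total variation in any Bayesian network by a percolation probability \cite[Theorem~8]{PolyanskiyW2015}. Our inequality \eqref{eq:path} amounts to the single-path case, proved directly. Following the effect of one deep input is also familiar, e.g.\ from Unger \cite{Unger2008}. Lemma~\ref{lem:entropy} is a known entropy estimate; see Tops{\o}e \cite{Topsoe2001}.

What we add is the observation that these elementary tools already give \eqref{eq:CV} with its constant. Mutual information decays by the smaller factor $(1-2\epsilon)^2$ per gate \cite{EvansS1999}. This square produces the $4$ in \eqref{eq:CV}, so it may appear indispensable. On a single path it gains nothing, because the threshold $1-h(\delta)$ from Fano's inequality is at most the square of the elementary threshold $1-2\delta$.

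We know of no earlier proof of \eqref{eq:CV} besides that of Chatterjee and Varshney. Sun \cite{Sun2025} streamlines the depth bounds of \cite{EvansS1999}, but keeps both information inequalities. Antoniadis et al.\ \cite{AntoniadisBNPS2014} obtain energy bounds of a different kind from redundancy bounds for fault-tolerant circuits.

\section{Model}
\label{sec:model}
Let $F:\{0,1\}^n\to\{0,1\}$ be \emph{sensitive to each input}: for every $i$ there are configurations $x,x'$ that differ only in coordinate $i$ and have $F(x)\ne F(x')$.

A \emph{formula} is a rooted tree whose leaves carry inputs or constants and whose other nodes are gates. The root gives the output. A gate may be any boolean function of at most $k$ arguments, where $2\le k<n$. The formula is \emph{read-once} if each input appears on exactly one leaf. Gates are \emph{$\epsilon$-noisy}: each flips its output with probability $\epsilon$, independently of the others.

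\begin{definition}
A formula for $F$ is \emph{$\delta$-reliable} if, on every configuration $x$, it outputs $F(x)$ with probability at least $1-\delta$.
\end{definition}

\begin{definition}[\cite{ChatterjeeV2020}]
An energy-failure function $\chi:(0,\infty)\to(0,a)$, $0<a\le1$, is \emph{physical} if it is strictly decreasing, convex, and differentiable, with limits $a$ at $0$ and $0$ at $\infty$.
\end{definition}

We need only that such a $\chi$ has a decreasing inverse on $(0,a)$. For $t\ge a$ we put $\chi^{-1}(t)=0$. A formula of $N$ \emph{homogeneous} gates, each consuming energy $e$, has $\epsilon=\chi(e)$ and total energy $E=Ne$.

We work with read-once formulas and $\epsilon\le\frac12$. The statement in \cite{ChatterjeeV2020} leaves these conventions implicit. The first enters in condition C1 there, which attaches each input to a single gate and hence a single path. The second enters in Lemma~2 there, which squares the inequality $1-2\epsilon\le\exp(-2\epsilon)$. Neither can be omitted, as we show in the Appendix.

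\begin{proposition}
\label{prop:needed}
If inputs may be repeated freely, or if $\epsilon$ may be arbitrarily close to $1$, then \eqref{eq:CV} fails for some physical $\chi$ and some $\delta$-reliable formula of \textsc{nand} gates.
\end{proposition}

\section{Preliminaries}
\label{sec:prelim}
One estimate lets us compare the two constants.

\begin{lemma}
\label{lem:entropy}
For $0<\delta<1$, we have $1-h(\delta)\le(1-2\delta)^2$.
\end{lemma}
\begin{IEEEproof}
The claim is that $h(\delta)\ge4\delta(1-\delta)$. Expanding the logarithms,
\[
\frac{h(\delta)\ln2}{\delta(1-\delta)}
=\frac{-\ln\delta}{1-\delta}+\frac{-\ln(1-\delta)}{\delta}
=\sum_{j\ge0}\frac{(1-\delta)^j+\delta^j}{j+1}.
\]
By convexity each term is smallest at $\delta=\frac12$, where the left side equals $4\ln 2$.
\end{IEEEproof}

\section{Read-Once Formulas from Homogeneous Gates}
\label{sec:uniform}

\subsection{Energy per Input Bit}

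\begin{theorem}
\label{thm:main}
Let $F$ be sensitive to each of its $n$ inputs, let $0<\delta<\frac12$, and let $\chi$ be physical. Every $\delta$-reliable read-once formula for $F$, built from homogeneous gates with at most $k$ inputs and failure probability $\epsilon\le\frac12$, has
\[
E\ \ge\ \frac nk\,\chi^{-1}\!\left(\frac{\ln k}{2\ln n}\ln\frac1{1-2\delta}\right)
\ \ge\ \frac nk\,\chi^{-1}\!\left(\frac{\ln k}{4\ln n}\ln\frac1{1-h(\delta)}\right).
\]
\end{theorem}
\begin{IEEEproof}
Let input $i$ be farthest from the root, and let its path $\mc P$ to the output contain $d$ gates. At most $k^d$ leaves lie within distance $d$ of the root, so $d\ge\ln n/\ln k$. Choose $x,x'$ differing only in coordinate $i$ with $F(x)\ne F(x')$.

Generate the noise as follows. Independently, each gate is \emph{stuck} at a uniformly random bit with probability $2\epsilon$, and otherwise works correctly. Whatever happens at earlier gates, it then errs with probability $\epsilon$, as the model requires. Run the formula on $x$ and on $x'$ with the same gates stuck at the same bits.

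Gates off $\mc P$ do not depend on input $i$, so they agree in the two runs. If a gate on $\mc P$ is stuck, it agrees too, and hence so does every gate after it, including the root. But by the union bound, both runs are correct with probability at least $1-2\delta$, and then their outputs differ. Therefore
\begin{equation}
1-2\delta\ \le\ \Pr(\text{no gate on $\mc P$ is stuck})\ =\ (1-2\epsilon)^d\ \le\ \exp(-2\epsilon d). \label{eq:path}
\end{equation}
Taking logarithms and then using Lemma~\ref{lem:entropy},
\[
\epsilon\ \le\ \frac{\ln k}{2\ln n}\ln\frac1{1-2\delta}\ \le\ \frac{\ln k}{4\ln n}\ln\frac1{1-h(\delta)}.
\]
Each input feeds a gate and each gate takes at most $k$ of them, so $N\ge n/k$. Since $E=N\chi^{-1}(\epsilon)$ and $\chi^{-1}$ is nonincreasing, both bounds follow.
\end{IEEEproof}

\begin{remark}
The squaring step in \cite{ChatterjeeV2020} remains valid slightly beyond $\epsilon=\frac12$, as long as $|1-2\epsilon|\le\exp(-2\epsilon)$. Our proof covers this range too. An $\epsilon$-noisy gate is the same as the complementary gate with noise $1-\epsilon$, so $1-2\delta\le|1-2\epsilon|^d$ holds for every $\epsilon$.
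\end{remark}

\subsection{Consequences for Device Technologies}
The scaling laws for the two device families considered in \cite{ChatterjeeV2020} follow at once.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, fix $k$, $\delta$, and $\chi$, and let $n\to\infty$. Then $E=\Omega\big(n(\ln\ln n)^{1/\beta}\big)$ if $\chi(e)=\epsilon_0\exp(-ce^\beta)$, and $E=\Omega\big(n(\ln n)^{1/\beta}\big)$ if $\chi(e)=\epsilon_0(1+e)^{-\beta}$.
\end{corollary}
\begin{IEEEproof}
The inverses are $\big(\frac1c\ln\frac{\epsilon_0}t\big)^{1/\beta}$ and $(\epsilon_0/t)^{1/\beta}-1$, respectively, and Theorem~\ref{thm:main} evaluates them at $t=\Theta(1/\ln n)$.
\end{IEEEproof}

\begin{remark}
Some technologies allow each gate $g$ of a read-once formula its own failure probability $\epsilon_g\le\frac12$. For the path $\mc P$ of any input, the same two runs give $1-2\delta\le\prod_{g\in\mc P}(1-2\epsilon_g)$, and so
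\[
\sum_{g\in\mc P}\epsilon_g\ \le\ \frac12\ln\frac1{1-2\delta}\ \le\ \frac14\ln\frac1{1-h(\delta)}.
\]
This recovers and tightens the path constraint on which the energy allocation problems of \cite[Sec.~V]{ChatterjeeV2020} are built.
\end{remark}

\section{Conclusion and Future Work}
The energy bound of Chatterjee and Varshney for read-once formulas with $\epsilon\le\frac12$ comes down to the chance that one long path contains no stuck gate. We have not treated their separate bounds for feedforward neural networks. There an input reaches the output along many paths, and the factor $(1-2\epsilon)^2$ can give stronger conclusions than $1-2\epsilon$. An equally short argument for that setting would be of interest.

\appendix

The following examples explain the conventions of Sec.~\ref{sec:model}. They play no part in the proof of Theorem~\ref{thm:main}.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:needed}]
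Take $k=4$ and $\delta=\frac1{32}$, and let $F$ be the conjunction of $n$ inputs. Write $t$ for the argument of $\chi^{-1}$ in \eqref{eq:CV}, and fix a power of two $n>4$ so large that $t<\frac1{192}$.

\emph{Repeated inputs.} Let $\epsilon=\frac1{192}$. We build a $\delta$-reliable formula recursively from single inputs, using redundancy in the manner of von Neumann \cite{VonNeumann1956}. Given $\delta$-reliable formulas $A$ and $B$ for the conjunctions of two halves of the inputs, take four copies of each and form
\[
\nand\big(\nand(A_1,A_2,B_1,B_2),\ \nand(A_3,A_4,B_3,B_4)\big).
\]
Unless one of the three new gates fails, the output is $A_1A_2B_1B_2\vee A_3A_4B_3B_4$. If the correct value is $1$, this expression is wrong only when both groups contain a wrong copy, which has probability at most $(4\delta)^2$. If the correct value is $0$, say because $A$ should be $0$, it is wrong only when $A_1,A_2$ are both wrong or $A_3,A_4$ are both wrong, which has probability at most $2\delta^2$. The total error is thus at most $3\epsilon+16\delta^2=\delta$.

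Let $N$ be the number of gates in the final formula, and take $\chi(e)=\frac12(1+e)^{-\beta}$. The energy is $N\big((2\epsilon)^{-1/\beta}-1\big)$, whereas \eqref{eq:CV} demands at least $\frac nk\big((2t)^{-1/\beta}-1\big)$. Since $t<\epsilon<\frac12$ and $N$ does not depend on $\beta$, the bound fails for small $\beta>0$.

\emph{Noise close to $1$.} Build a read-once formula for $F$ from blocks $\nand(\nand(u,v),1)$, and let it have $N$ gates. A block still computes $u\wedge v$ when both of its gates fail, so the formula is correct with probability at least $\epsilon^N$. For $\chi(e)=\exp(-e)$ this equals $\exp(-E)$. The formula is therefore $\delta$-reliable for all sufficiently small $E>0$, while the right side of \eqref{eq:CV} is a fixed positive number.
\end{IEEEproof}

\end{document}
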